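# A Short Proof of the Second-Order Correspondence between Standard Quadratic Problems and Their Quartic Formulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Squaring the variables turns the minimization of a quadratic form over the standard simplex into the minimization of a quartic form over the unit sphere. Bomze and Palagi showed that the KKT points on the simplex which satisfy the weak second-order necessary condition correspond exactly to the KKT points on the sphere at which a rank-one correction of the Hessian of the Lagrangian is positive-semidefinite. We give a short proof of this theorem. Once the objective is shifted so that it vanishes at the point in question, the correction disappears, and at any KKT point on the sphere the matrix splits into two diagonal blocks. One block expresses the sign condition on the multipliers and the other the curvature condition on the simplex, so all implications are obtained at once. We also show that the matrix inequality, with its prescribed multiplier, already implies the first-order conditions at a feasible point.

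**Key words:** Hadamard parametrization, quartic formulation, second-order optimality conditions, standard quadratic optimization

## 1. Introduction and Preliminaries

### 1.1. THE PROBLEM ON THE SIMPLEX

Let $A$ be a real symmetric $n\times n$ matrix and let $e\in\mathbb R^n$ be the all-ones vector. The standard quadratic optimization problem (StQP) defined by $A$ is

$$\min\{\tfrac12 y^\top Ay : y\in\Delta\},\qquad \Delta=\{y\in\mathbb R^n: e^\top y=1,\ y\geqslant 0\}. \tag{1}$$

Background and applications can be found in [2]. Our subject is the main theorem of Bomze and Palagi [6, Theorem 7], which relates the optimality conditions of (1) to those of a quartic problem on the sphere. We restate it as Theorem 1 and prove it directly from the definitions.

Fix $y\in\Delta$, let $\mathcal I=\{i:y_i>0\}$ and $\mathcal J=\{i:y_i=0\}$, and put

$$\mu=-y^\top Ay,\qquad s=Ay+\mu e .$$

An index set used as a subscript selects a subvector or a principal submatrix. We write $I$ for the identity matrix and $\succeq0$ for positive-semidefiniteness.

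The point $y$ is a KKT point of (1) if, for some $\lambda\in\mathbb R$, the vector $Ay+\lambda e$ is non-negative and vanishes on $\mathcal I$. Multiplication by $y^\top$ forces $\lambda=\mu$, so the KKT conditions are

$$s_{\mathcal I}=0\quad\text{and}\quad s_{\mathcal J}\geqslant0 . \tag{2}$$

As in [6, Section 1.1], the (weak) *second-order necessary conditions* for (1) consist of (2) together with

$$z^\top Az\geqslant0\quad\text{for all } z\in\mathcal Z=\{z\in\mathbb R^n: e^\top z=0,\ z_{\mathcal J}=0\}. \tag{3}$$

## 2. The Quartic Problem

### 2.1. OPTIMALITY CONDITIONS ON THE SPHERE

With $X=\operatorname{diag}\{x\}$, the substitution $y=Xx$, that is $y_i=x_i^2$, transforms (1) into

$$\min\{\tfrac12 x^\top XAXx:\|x\|^2=1\}. \tag{4}$$

Let $x$ be a unit vector with $Xx=y$. It is a KKT point of (4) if $X(Ay+\lambda e)=0$ for some $\lambda\in\mathbb R$. Multiplication by $x^\top$ again forces $\lambda=\mu$. The KKT condition is therefore $Xs=0$, or equivalently

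$$s_{\mathcal I}=0. \tag{5}$$

The second-order necessary condition for (4) used by Bomze and Palagi [6, (17)] is

$$M:=2XAX+\operatorname{diag}\{Ay\}+\mu(I+2xx^\top)\succeq0 . \tag{6}$$

### 2.2. EARLIER PROOFS

In [6] the theorem is established by a cycle of four implications. Li, McKenzie and Yin [11, Theorem 1] prove the correspondence for twice continuously differentiable objectives, with the usual condition on the tangent space $x^\perp$ in place of (6). Their proof has three parts. It maps tangent vectors into $\mathcal Z$, tests the Hessian on coordinate vectors to obtain the signs of the multipliers, and lifts vectors of $\mathcal Z$ back to $x^\perp$. To reach (6) from there, one needs a further argument, such as the one based on Euler's identity in [6, Theorems 1 and 3].

The same three parts occur in the extensions to polyhedra by Tang and Toh [12, Lemma 2] and to other parametrizations by Kumar et al. [9, Section 4]. For squared slack variables, reasoning of this kind appears already in Bertsekas [1, Section 3.3.2]. Related reformulations, whose proofs we do not compare here, are studied in [4, 5].

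The argument closest to ours is that of Ding and Wright [8, (2.2) and Theorem 2.3], who split the Hessian according to the support when the feasible set is the non-negative orthant. In that setting there is no equality constraint and no rank-one term. We dispose of both by passing to the matrix $A+\mu ee^\top$. This shift is standard for StQPs and underlies their copositive formulation [3]. Looking at the principal submatrix on the support of a zero is likewise classical in the theory of copositive matrices [7].

Our contribution is the observation that the shift absorbs the rank-one term in (6) exactly, so that the theorem can be read off a block-diagonal matrix. The proof needs no tangent space of the sphere, no Euler identity and no separate treatment of the two directions. Of the projection computation in [6], only the one-line identity (8) below remains.

## 3. Sphere versus Simplex: Equivalence of the Conditions

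### 3.1. THE CORRESPONDENCE THEOREM

THEOREM 1 (Bomze and Palagi). *Let $A$ be symmetric, $\|x\|=1$ and $y=Xx$. Each of the following statements implies the other three:*

*(a) $y$ is a KKT point of (1) and satisfies (3);*

*(b) $y$ is a KKT point of (1), and $x$ satisfies (6);*

*(c) $x$ is a KKT point of (4) and satisfies (6);*

*(d) $x$ is a KKT point of (4), and $y$ satisfies the second-order necessary conditions (2)–(3) for (1).*

*Proof.* Each statement includes $s_{\mathcal I}=0$, so we may assume this throughout. Put $B=A+\mu ee^\top$, and note that $By=s$. Since $x=Xe$, and since $x_{\mathcal J}=0$ and $s_{\mathcal I}=0$, listing the indices in $\mathcal I$ first gives

$$M=2XBX+\operatorname{diag}\{s\}=\begin{bmatrix}2X_{\mathcal I}B_{\mathcal I}X_{\mathcal I}&0\\0&\operatorname{diag}\{s_{\mathcal J}\}\end{bmatrix}. \tag{7}$$

As $X_{\mathcal I}$ is invertible, $M\succeq0$ if and only if $B_{\mathcal I}\succeq0$ and $s_{\mathcal J}\geqslant0$.

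The vectors which vanish on $\mathcal J$ are exactly those of the form $z+ty$ with $z\in\mathcal Z$ and $t\in\mathbb R$ (take for $t$ the sum of the coordinates). Because $e^\top z=0$ and $s_{\mathcal I}=0$,

$$(z+ty)^\top B(z+ty)=z^\top Bz+t(2z+ty)^\top s=z^\top Az . \tag{8}$$

Thus $B_{\mathcal I}\succeq0$ is the same as (3). Hence (6) is equivalent to (2) and (3) together, and so is each of (a)–(d). □

The assumption $x\geqslant0$ made in [6] is not needed.

### 3.2. TWO CONSEQUENCES

The first equality in (7) holds at every unit vector $x$, whether or not it is a KKT point. It shows that the first-order hypotheses in (b) and (c) are redundant. It also connects (6) with the usual condition on the Hessian of the Lagrangian of (4),

$$H=4XAX+2\operatorname{diag}\{s\}=2M-4\mu xx^\top .$$

The implication (f) $\Rightarrow$ (e) below is contained in the proof of [6, Theorem 3]. For a related spectral description of second-order points of general forms, see Lasserre [10].

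COROLLARY 2. *In the setting of Theorem 1, with $\mu=-y^\top Ay$, statements (a)–(d) are also equivalent to each of the following:*

*(e) $M\succeq0$;*

*(f) $x$ is a KKT point of (4), and $d^\top Hd\geqslant0$ for all $d\perp x$.*

*Proof.* We have $Mx=2XBy+Xs=3Xs$, and so $x^\top Mx=3y^\top s=0$. If $M\succeq0$, this forces $Mx=0$, which is (5). Hence (e) is equivalent to (c).

If (5) holds, then $Mx=0$, so $M\succeq0$ if and only if $d^\top Md\geqslant0$ for all $d\perp x$. For such $d$ we have $d^\top Hd=2d^\top Md$. Hence (f) is equivalent to (c). □

Although our argument uses a quadratic objective, it yields the theorem of [11] as well. It suffices to write the second-order Taylor polynomial, up to a constant, as a quadratic form on $\Delta$. This is the usual homogenization for StQPs [2].

COROLLARY 3 (Li, McKenzie and Yin). *Let $\|x\|=1$ and $y=Xx$, and let $\psi$ be twice continuously differentiable near $y$. Then $y$ satisfies the KKT and weak second-order necessary conditions for minimizing $\psi$ over $\Delta$ if and only if $x$ satisfies the KKT and second-order necessary conditions for minimizing $\psi(x_1^2,\dots,x_n^2)$ over the unit sphere.*

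*Proof.* Let $g=\nabla\psi(y)$ and $Q=\nabla^2\psi(y)$. The conditions at $y$ say that, for some $\lambda$, the vector $g+\lambda e$ is non-negative and vanishes on $\mathcal I$, and that $z^\top Qz\geqslant0$ on $\mathcal Z$. The conditions at $x$ say that, for some $\lambda$, we have $X(g+\lambda e)=0$ and

$$4(Xd)^\top Q(Xd)+2d^\top\operatorname{diag}\{g+\lambda e\}d\geqslant0\quad\text{for all } d\perp x .$$

Since $\mathcal Z\subseteq e^\perp$, and $Xd\perp e$ whenever $d\perp x$, both sets of conditions involve $\psi$ only through $g$ and the quadratic form of $Q$ on $e^\perp$. With $P=I-ye^\top$, the symmetric matrix

$$A=P^\top QP+ge^\top+eg^\top-(g^\top y)ee^\top$$

satisfies $Ay=g$ and $z^\top Az=z^\top Qz$ for $z\perp e$. The two sets of conditions are therefore statements (a) and (f) for this $A$, and Corollary 2 applies. □

### 3.3. A COUNTEREXAMPLE

In [6], statement (d) refers to the second-order necessary conditions by the number of inequality (3) alone. Those conditions are defined there to include (2), and we have made this explicit. The inclusion is essential: with only the inequality (3), statement (d) would not imply the others.

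EXAMPLE 1. Take

$$A=\begin{bmatrix}0&-1\\-1&0\end{bmatrix},\qquad x=y=\begin{bmatrix}1\\0\end{bmatrix}.$$

Then $\mu=0$, $s=[0,-1]^\top$ and $\mathcal Z=\{0\}$. So $x$ is a KKT point of (4), and (3) holds trivially. However, (2) fails because $s_2<0$, and (6) fails because $M=\operatorname{diag}\{0,-1\}$. In terms of (7), inequality (3) controls the upper block and says nothing about the lower one.

## References

1. Bertsekas, D.P. (1999), *Nonlinear Programming*, 2nd edition. Athena Scientific, Belmont.
2. Bomze, I.M. (1998), On standard quadratic optimization problems. *Journal of Global Optimization*, 13, 369–387.
3. Bomze, I.M., Dür, M., de Klerk, E., Roos, C., Quist, A.J. and Terlaky, T. (2000), On copositive programming and standard quadratic optimization problems. *Journal of Global Optimization*, 18, 301–320.
4. Bomze, I.M., Grippo, L. and Palagi, L. (2010), Unconstrained formulation of standard quadratic optimization problems. Technical Report 12, Dipartimento di Informatica e Sistemistica, Sapienza Università di Roma.
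5. Bomze, I.M., Ling, C., Qi, L. and Zhang, X. (2011), Standard bi-quadratic optimization problems and unconstrained polynomial reformulations. *Journal of Global Optimization*, DOI 10.1007/s10898-011-9710-5.
6. Bomze, I.M. and Palagi, L. (2005), Quartic formulation of standard quadratic optimization problems. *Journal of Global Optimization*, 32, 181–205.
7. Diananda, P.H. (1962), On non-negative forms in real variables some or all of which are non-negative. *Proceedings of the Cambridge Philosophical Society*, 58, 17–25.
8. Ding, L. and Wright, S.J. (2023), On squared-variable formulations. arXiv:2310.01784.
9. Kumar, S., Rahman, A., Srivastava, A. and Absil, P.-A. (2026), Smooth reparameterizations of functions on simplicial product spaces: applications to probabilistic tensor decomposition and functional data registration. arXiv:2608.02576.
10. Lasserre, J.B. (2021), Homogeneous polynomials and spurious local minima on the unit sphere. Preprint, Optimization Online.
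11. Li, Q., McKenzie, D. and Yin, W. (2021), From the simplex to the sphere: faster constrained optimization using the Hadamard parametrization. arXiv:2112.05273.
12. Tang, T. and Toh, K.-C. (2024), Optimization over convex polyhedra via Hadamard parametrizations. arXiv:2410.23874.
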